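# Which nonparametric priors can learn the number of latent components?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric PCA and related latent feature models use a prior with infinitely many components to learn how many the data contain. For the Indian buffet process with fixed mass, this is known to fail. This paper determines when it can succeed. Let $K_N$ be the number of components used by $N$ observations, and let $k$ be the true number. For a prior built from any completely random measure, with fixed or random mass, the posterior of $K_N$ is consistent in probability if and only if the prior satisfies $\mathrm P[K_{N^2}=k\mid K_N=k]\to1$. Some priors with infinitely many components pass this test without depending on the sample size, but their error cannot decay much faster than $1/\log\log N$. Almost sure consistency holds only when the prior number of components is finite. For bounded loadings, this converse to Doob's theorem extends to arbitrary priors on the feature frequencies: for a generic truth, the posterior probability of the true number returns arbitrarily close to zero infinitely often.

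## 1 Introduction

Choosing the number of components is a basic step in dimension reduction. Bayesian nonparametric (BNP) models offer to make this choice automatically. The prior supplies infinitely many components, the data use finitely many, and the posterior of the number $K_N$ of used components serves as the estimate. This is the idea behind the linear Gaussian feature model (Griffiths and Ghahramani, 2011), infinite sparse factor analysis (Knowles and Ghahramani, 2007) and the BNP-PCA of Elvira, Chainais and Dobigeon (2017). All three rely on the Indian buffet process (IBP).

Elvira et al. (2017) proved that their posterior for $K_N$ is inconsistent when the mass $\alpha$ of the IBP is fixed. Their experiments suggested that a hyperprior on $\alpha$ repairs it, and they left the question open.

Several works address the same issue for mixtures. Miller and Harrison (2013, 2014) proved inconsistency for Dirichlet and Pitman–Yor processes, and Alamichel et al. (2024) extended it to further families. Ascolani (2026) showed that the posterior number of Dirichlet process clusters grows logarithmically. The positive results are of three kinds:

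- The prior has finitely many components, and Doob's (1949) theorem gives almost sure consistency for almost every truth (Nobile, 1994; Miller, 2023).
- The prior is tuned to the size of the problem (Ohn and Kim, 2022; Ohn and Lin, 2023; Zeng et al., 2023).
- The kernel has bounded support, in which case a hyperprior can give consistency in probability (Ascolani et al., 2023).

These results concern particular priors. They do not say whether inconsistency is a defect of those priors or a consequence of having infinitely many components. This work answers that question for Gaussian latent feature models, and the answer depends on the mode of convergence. Consistency in probability is possible, and is characterized by one condition on the prior. Almost sure consistency is impossible. To our knowledge, neither statement was known.

Some tools are borrowed. Adding a rarely used component is the device of Miller and Harrison. The undetectability of sparse mixtures is classical (Ingster, 1997; Donoho and Jin, 2004), as is the use of tests and prior mass (Schwartz, 1965). The almost sure results use the mixture martingales of Robbins (1970), and the category argument is in the spirit of Freedman (1965).

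Sections 2 and 3 present the priors and the models. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. Proofs are in the appendices, and Table 1 lists the main notation.

| Symbol | Description |
|---|---|
| $N$, $D$ | number and dimension of the observations |
| $k$ | true number of components, $1\le k\le D-2$ |
| $K_N$ | number of components used by $Y_N=(y_1,\dots,y_N)$ |
| $\mathrm P$, $\mathrm E$ | joint law and expectation in the Bayesian model |
| $P_\theta$ | law of the data under a $k$-component parameter $\theta$ |
| $X_N$ | posterior probability $\mathrm P[K_N=k\mid Y_N]$ |

*Table 1. Notation.*

## 2 Preliminaries

### 2.1 Priors on feature allocations

Each component, or feature, has a frequency $\pi_j\in[0,1]$, with $\sum_j\pi_j<\infty$. Given the frequencies, the indicators $z_{jn}\sim\mathrm{Bernoulli}(\pi_j)$ are independent (Broderick et al., 2013). Observation $n$ *uses* feature $j$ if $z_{jn}=1$.

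### 2.2 Completely random measures

Under a *completely random measure (CRM) prior*, the frequencies form a Poisson process with intensity $\alpha\nu$, where $\int\pi\,\nu(d\pi)<\infty$ (James, 2017). The IBP has $\nu(d\pi)=d\pi/\pi$. There are infinitely many features exactly when $\nu$ has infinite mass. The parameter $\alpha>0$ may be random. Define

$$\Psi(t)=\int\{1-(1-\pi)^t\}\,\nu(d\pi),\qquad V_j(t)=\mathrm E[\alpha^je^{-\alpha t}],$$

$$u(N)=V_k(\Psi(N)),\qquad h(N)=V_{k+1}(\Psi(N))/u(N).$$

Given $\alpha$, the count $K_N$ is a Poisson process of rate $\alpha$ read at time $\Psi(N)$. Hence, for $M\le N$,

$$\mathrm P[K_N=k\mid K_M=k]=u(N)/u(M).$$

We assume that $\alpha$ has finite moments and that

$$\sup_{t\ge0}\ V_k(t)V_{k+2}(t)/V_{k+1}(t)^2<\infty. \tag{1}$$

This holds if $\alpha$ is fixed or bounded away from zero. It also holds if its density is comparable to a power of $\alpha$ near zero, as for gamma and uniform laws.

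The function $g=V_{k+1}/V_k=-(\log V_k)'$ satisfies $0\le(1/g)'\le C$ by (1). Integrating gives, for $M\le N$,

$$1-\frac{u(N)}{u(M)}\le C\,h(N)\{\Psi(N)-\Psi(M)\},\qquad \Big(\frac{u(N)}{u(M)}\Big)^{C}\le\frac{h(N)}{h(M)}\le1. \tag{2}$$

The central quantity is

$$\varrho_N=\mathrm P[K_{N^2}=k\mid K_N=k].$$

By monotonicity and telescoping, for any fixed $a\in(0,1)$, $\varrho_N\to1$ is equivalent to $u(N)/u(N^a)\to1$. Since $V_k(t)\le(k/t)^k$, we also have, for large $N$,

$$\liminf\varrho_N>0\ \Longrightarrow\ u(N)\ge(\log N)^{-C}\ \text{ and }\ \Psi(N)\le(\log N)^C. \tag{3}$$

## 3 Latent factor models

### 3.1 Likelihood and prior distributions

The observations are

$$y_n=\sum_jz_{jn}x_{jn}w_j+\sigma e_n,\qquad e_n\sim\mathcal N(0,I_D).$$

Three models are considered.

- **(A) BNP-PCA.** The $x_{jn}$ are standard Gaussian and $w_j=\sigma\delta_jp_j$. The $p_j$ are columns of a uniform orthogonal matrix and the $\delta_j^2$ are i.i.d. The posterior is restricted to $K_N\le D$.
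- **(B) Sparse factor analysis.** The $x_{jn}$ are standard Gaussian and the loadings $w_j$ are i.i.d.
- **(C) Linear Gaussian features.** Here $x_{jn}=1$ and the $w_j$ are i.i.d.

Except in Section 4.4, the following assumptions are in force. The variables $\sigma^2$ and $\delta_j^2$ (or $w_j$) are independent of each other and of the frequencies. They have positive, continuous, bounded densities and a finite moment of some positive order. The measure $\nu$ has a positive continuous density on $(0,1)$. In model (C), $\nu[1-\epsilon,1]=O(\epsilon^c)$ for some $c>0$.

The shifted inverse gamma prior of Elvira et al. is allowed. Their improper priors on $\alpha$ and $\sigma^2$ are replaced by proper ones.

Write $v(\pi)$ and $v_4(\pi)$ for the variance and fourth cumulant of $z_{jn}x_{jn}$. In (A) and (B), $v=\pi$ and $v_4=3\pi(1-\pi)$. In (C), $v=\pi(1-\pi)$ and $v_4=v(1-6v)$.

### 3.2 Marginalized posterior distribution

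A parameter with $j$ features is $\theta=(\pi_1,\dots,\pi_j,w_1,\dots,w_j,\sigma)$. Let $\mu_j$ be the product of $\nu^{\otimes j}$ and the prior of $(w_1,\dots,w_j,\sigma)$. Let $p^+_\theta$ be the density of $Y_N$ under $\theta$ on the event that all $j$ features are used. The used features form a Poisson process given $\alpha$, so $\mathrm P[K_N=j\mid Y_N]$ is proportional to

$$m_{N,j}=\frac{V_j(\Psi(N))}{j!}\int p_\theta^+(Y_N)\,\mu_j(d\theta). \tag{4}$$

The data are i.i.d. from $P_\theta$, where $\theta$ has $k$ features. "Almost every $\theta$" refers to $\mu_k$, or equivalently to volume on the parameter space.

## 4 Theoretical properties

### 4.1 Posterior distribution of the number of components

The first theorem classifies CRM priors.

**Theorem 1.** *In each of the models (A), (B) and (C), the following holds for almost every $\theta$.*

1. *If $\nu$ is finite, then $X_N\to1$ almost surely under $P_\theta$.*
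2. *If $\nu$ is infinite and $\varrho_N\to1$, then $X_N\to1$ in $P_\theta$-probability, but $\liminf X_N=0$ almost surely.*
3. *If $\varrho_N\not\to1$, then $X_N$ does not tend to $1$ in $P_\theta$-probability.*

*Proof.* See Appendices B, C and D.

A finite $\nu$ has $\varrho_N\to1$. Thus consistency in probability is equivalent to $\varrho_N\to1$, and almost sure consistency is equivalent to finiteness of $\nu$. Neither criterion involves the model or the prior on the loadings.

The square has a simple origin. A feature of frequency $1/N$ is first used after about $N$ observations. If its loading is small, it can be detected only after about $N^2$. In between, only the prior can rule it out.

### 4.2 The marginal MAP estimator

The failure in the second case is strong enough to move the posterior mode.

**Theorem 2.** *Let $\nu$ be infinite. Assume that $\liminf\varrho_N>0$ or that $\alpha$ is bounded away from zero. Then, for almost every $\theta$,*

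$$\limsup_{N\to\infty}\ \frac{\mathrm P[K_N=k+1\mid Y_N]}{\mathrm P[K_N=k\mid Y_N]}=\infty\qquad P_\theta\text{-almost surely.}$$

*In particular, the marginal maximum a posteriori (MAP) estimator of $k$ is wrong infinitely often.*

*Proof.* See Appendix D.

### 4.3 Speed of convergence

Let $B$ be a compact set of parameters with frequencies in $(0,1)$, linearly independent loadings, $\sigma>0$ and $\mu_k(B)>0$. Let $\lambda$ be $\mu_k$ restricted to $B$ and normalized. Put

$$Q=\int P_\theta^{\infty}\,\lambda(d\theta),\qquad R_N=E_Q[1-X_N].$$

**Theorem 3.** *There are $a\in(0,1)$ and $c,C>0$ such that, for large $N$,*

$$R_N\ge c\Big(1-\frac{u(N)}{u(N^{4/5})}\Big)-\frac1N, \tag{5}$$

*and, if $\varrho_N\to1$,*

$$R_N\le C\Big(1-\frac{u(N)}{u(N^{a})}\Big)+N^{-c}. \tag{6}$$

*If $\nu$ is infinite and $\epsilon>0$, then $R_N\ge(\log\log N)^{-1-\epsilon}$ infinitely often.*

*Proof.* See Appendices B and C.

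### 4.4 Arbitrary priors

One might hope to recover almost sure consistency outside the CRM family, for instance with a deeper hierarchy. For bounded loadings, the last theorem excludes this.

Consider model (B) or (C). Let the loadings have a bounded density with bounded support, and let $\sigma$ have compact support in $(0,\infty)$. The frequencies, independent of these variables, may have **any** law such that:

- **(a)** the probability that exactly $k$ frequencies are nonzero is zero;
- **(b)** up to ordering, every sequence $(\pi_1,\dots,\pi_k,0,0,\dots)$ with $\pi_i\in(0,1)$ lies in its $\ell^1$ support.

View the fourth cumulant $\kappa_4=\sum_iv_4(\pi_i)w_i^{\otimes4}$ as a symmetric operator on symmetric matrices. Let $\mathcal M$ be the set of $k$-feature laws whose loadings and noise level lie in the above supports and whose $\kappa_4$ has rank $k$. It is locally compact in the weak topology, so the complement of a meagre set is dense.

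**Theorem 4.** *For every such prior and every $P\in\mathcal M$ outside a meagre set, $\liminf X_N=0$ almost surely under $P$.*

*Proof.* See Appendix E.

## 5 Applications

For fixed $\alpha$, the criterion is $\Psi(N^2)-\Psi(N)\to0$. Under a gamma hyperprior with shape $a_0$ and rate $b_0$,

$$\varrho_N=\Big(\frac{b_0+\Psi(N)}{b_0+\Psi(N^2)}\Big)^{a_0+k},$$

and the criterion is $\Psi(N^2)/\Psi(N)\to1$. Table 2 gives examples, with $L=\log(e/\pi)$.

| Density of $\nu$ | Order of $\Psi(N)$ | $\lim\varrho_N$, fixed $\alpha$ | $\lim\varrho_N$, gamma $\alpha$ |
|---|---|---|---|
| integrable | $1$ | $1$ | $1$ |
| $1/(\pi L\log(eL))$ | $\log\log\log N$ | $1$ | $1$ |
| $1/(\pi L)$ | $\log\log N$ | $2^{-\alpha}$ | $1$ |
| $1/\pi$ (IBP) | $\log N$ | $0$ | $2^{-a_0-k}$ |
| $\pi^{-1-s}$, $0<s<1$ | $N^s$ | $0$ | $0$ |

*Table 2. The posterior is consistent in probability exactly where the limit is 1.*

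The second row is consistent with a fixed mass and infinitely many features. Theorem 3 then gives $R_N\asymp1/\log\log N$, so the exponent in its last assertion is sharp.

The third row behaves as Elvira et al. expected the IBP to behave. It is inconsistent for every fixed $\alpha$, and a hyperprior makes it consistent. The IBP itself is not repaired in this way.

## 6 Conclusion

A CRM prior learns the number of components exactly when, having seen $k$ of them in $N$ observations, it predicts no new one up to time $N^2$. Infinitely many components are compatible with this condition. They exclude almost sure convergence and limit the rate to about $1/\log\log N$.

The results concern Gaussian noise, fixed $D$, and almost every or generic truth with $k\le D-2$. They do not decide what happens at a prescribed exceptional point, such as a truth whose frequencies all equal one. The Kolmogorov–Smirnov estimator of Elvira et al. is not studied here.

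## Appendix A. Three lemmas

The constants $c,C>0$ do not depend on the sample size, which is taken large. *Negligible* means $O(N^{-p})$ for every $p$. The density of $Y_N$ *on an event* $E$ is the density of $\mathrm P[Y_N\in\cdot\,,E]$.

In model (A), give the directions to the features in order of first use, and give zero loadings to features after the $D$th. This defines one joint law for all $N$, and the posterior is obtained by also conditioning on $K_N\le D$.

Let $q_N$ be the density of $Y_N$ under $Q$. Two elementary facts are used repeatedly.

**(F1)** The density of $Y_N$ on a fixed event $E$, divided by $q_N$, is a nonnegative $Q$-martingale with mean $\mathrm P[E]$. By Ville's inequality it ever exceeds $x$ with probability at most $\mathrm P[E]/x$.

**(F2)** A Bernoulli sequence of length $N$ conditioned to be nonzero can be coupled with an unconditioned one so that they differ in at most one place. Indeed, its sum lies stochastically between a binomial variable and that variable plus one.

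### A.1 Overshoot of a likelihood ratio

**Lemma 1.** *Let $p$ and $q$ be mixtures, of total mass in $[1/2,1]$, of Gaussian densities with means bounded by $R$ and covariances between $I/R$ and $RI$. There is $C_*=C_*(R,D)\ge1$ such that, for all $t\ge1$,*

$$\int_{\{p>tq\}}p\ \le\ C_*\,t\int_{\{p>tq\}}q.$$

*Proof.* Fix a unit vector $e$, and put $\tilde p(r)=r^{D-1}p(re)$ and $\tilde q(r)=r^{D-1}q(re)$. There is $r_0=r_0(R,D)\ge1$ beyond which both logarithmic derivatives lie in $[-2Rr,-r/(2R)]$. This holds for each Gaussian, hence for mixtures. On $\{|y|\le r_0\}$ we have $p\le Cq$.

Let $(r_1,r_2)$ be a component of $\{r>r_0:\tilde p>t\tilde q\}$. Then $\tilde p(r_1)\le Ct\,\tilde q(r_1)$. With $\ell=\min(r_2-r_1,1/r_1)$, the derivative bounds give

$$\int_{r_1}^{r_2}\tilde p\le C\ell\,\tilde p(r_1),\qquad\int_{r_1}^{r_2}\tilde q\ge c\,\ell\,\tilde q(r_1).$$

Sum over the components and integrate over $e$. ∎

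### A.2 The evidence for $k$ features

Let $l_1\ge\dots\ge l_D$ be the eigenvalues of the centred sample covariance $\hat S$. Define

$$A_N=\Big\{l_{k+1}-l_D\le N^{-1/3},\quad l_k-l_D\ge b,\quad l_D\ge b,\quad \tfrac1N\textstyle\sum_n|y_n|^4\le1/b\Big\}.$$

All moments are bounded on $B$. So for a small $b>0$, $Q(A_N^c)$ is negligible.

Put $q_N^+=\int p_\theta^+\,d\lambda$. Then $\int(q_N-q_N^+)\le e^{-cN}$, and so $q_N^+/q_N\to1$ almost surely under $Q$. By (4),

$$m_{N,k}\ge c\,u(N)\,q_N^+. \tag{7}$$

**Lemma 2.** *$Q$-almost surely, $\sup_Nm_{N,k}/(u(N)q_N)<\infty$.*

*Proof.* Split the integral in (4) according to whether all frequencies are at least $c_0$. That region has finite $\mu_k$-mass. Its contribution divided by $q_N$ is therefore dominated by a nonnegative martingale, and is almost surely bounded.

Suppose instead that $\pi_1<c_0$, and condition on all features being used. Fix $\epsilon>0$. With probability $1-e^{-cN}$, uniformly in $\theta$, three things hold:

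- Feature 1 is used at most $2c_0N$ times, by (F2).
- $N^{-1}\sum_ne_ne_n^T\preceq(1+\epsilon)I$.
- $l_D\ge(1-\epsilon)\sigma^2$. To see this, project the rows of the data matrix in $\mathbb R^N$ orthogonally to the constant vector and to the $D$ rows of the signal.

For a unit vector $e$ orthogonal to $w_2,\dots,w_k$, the Cauchy–Schwarz inequality then gives, on $A_N$,

$$e^T\hat Se\le(1+\epsilon)\sigma^2+(2c_0/b)^{1/2}.$$

The same bound holds for $l_k$ by the minimax principle. Since $l_D$ is bounded on $A_N$, this contradicts $l_k-l_D\ge b$ when $\epsilon$ and $c_0$ are small.

So this region gives $A_N$ a mass of at most $\Psi(N)^ke^{-cN}$, which is negligible because $\Psi(N)\le CN$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

### A.3 Configurations compatible with the data

Let $d$ be the dimension of the $k$-feature parameter space. For a small $\gamma>0$, put $\gamma'=\gamma/(100(d+1))$. At scale $n$, call a feature *strong* if $v(\pi)\ge n^{-\gamma}$, and *weak* otherwise. Its *size* is $\delta_j$ in (A) and $|w_j|$ in (B) and (C).

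Given a compact set $B_0$ of parameters, let $G_n$ be the following event.

- There are exactly $k$ strong features, and their parameter $\theta$ lies in $B_0$.
- For at most $n^{1-\gamma/2}$ indices $i\le2n$, some weak $z_{ji}$ differs from its more probable value.
- For each $i\le2n$, $\sum_{j\text{ weak}}|z_{ji}x_{ji}|\,\mathrm{size}_j\le n^{\gamma'}$.

**Lemma 3.** *Suppose $\Psi(N)\le(\log N)^C$. There are $\gamma$ and $B_0$, with $v(\pi_i)$ and $\sigma$ bounded below on $B_0$, such that $\mathrm P[A_n\setminus G_n]\le n^{-c}$. In model (A) the event is intersected with $\{K_n\le D\}$.*

*Proof.* **Weak features.** We have $\mathrm EK_{2n}=n^{o(1)}$ and

$$\int_0^\epsilon\pi\,d\nu\le C\epsilon\,\Psi(1/\epsilon). \tag{8}$$

By Markov's inequality and the moment assumptions, the last two conditions of $G_n$ fail with probability at most $n^{-c}$. At the same cost we may assume $n^{-\gamma'}\le\sigma\le n^{\gamma'}$.

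**More than $k$ strong features.** For a symmetric matrix $S$ with eigenvalues $l_i$, let

$$\Phi(S)=\sum_{|I|=k+2}\ \prod_{i<j\in I}(l_i-l_j)^2.$$

This is a homogeneous polynomial in the entries of $S$. On $A_n$ we have $\Phi(\hat S)\le Cn^{-2/3}$, since each $I$ contains two indices larger than $k$.

Select $k+1$ strong features by their frequencies. Except with probability $n^{-c}$, the sample covariance $\hat C$ of their scores $z_{ji}x_{ji}$ is within $n^{-1/3}$ of $\mathrm{diag}(v(\pi_j))$. Condition on everything except their $w_j$, or their $\delta_j$ in (A). Then $\Phi(\hat S)$ is a polynomial in these variables, of degree at most $g=2(k+1)(k+2)$. Its part of degree $g$ is $\Phi(W\hat CW^T)$, where $W=(w_1,\dots,w_{k+1})$.

Take orthogonal $w_j$ with $|w_j|^2=j/v(\pi_j)$. Since $D\ge k+2$, the matrix $W\hat CW^T$ has eigenvalues close to each of $0,1,\dots,k+1$. Some coefficient of the polynomial therefore has modulus at least $n^{-C\gamma}$.

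For a polynomial $f$ of degree $g$ on a cube, the set $\{|f|\le\epsilon\sup|f|\}$ has relative volume at most $C\epsilon^{1/g}$, with $C$ depending only on the degree and dimension (Carbery and Wright, 2001). Apply this on the cube of half-side $n^\gamma$, where the density of the variables is at most $n^{C\gamma}$. The probability of $A_n$ is at most $n^{-c}+n^{C\gamma-2/(3g)}$. Choose $\gamma$ small.

**At most $k$ strong features.** We may assume that their sizes are at most $n^{\gamma'}$. Let $\theta$ be their parameter. The weak features add a common vector to all but $n^{1-\gamma/2}$ observations. By Chebyshev's inequality, except with probability $n^{-c}$, the central sample moments up to order four are within $o(1)$ of those of $P_\theta$.

On $A_n$ this forces exactly $k$ strong features, with

$$c\le\sigma\le C,\qquad v(\pi_i)|w_i|^2\ge b/2,\qquad v(\pi_i)|w_i|^4\le C.$$

The last bound uses Jensen's inequality and the fact that the fourth central moment of a score is at least $v/4$. These inequalities define $B_0$. ∎

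## Appendix B. Lower bound and inconsistency

Given $\theta\sim\lambda$, draw one more loading $w$ from its prior, conditioned on

$$|w|\le\sigma/2,\qquad\mathrm{dist}(w,\mathrm{span}(w_1,\dots,w_k))\ge\sigma/4.$$

This event has probability at least $c$, uniformly on $B$. Give the new feature a frequency $\pi\le1/2$. Let $Q_\pi$ be the resulting law of the data, with densities $q_{\pi,N}$. Write

$$q_{\pi,N}=(1-\pi)^Nq_N+q^+_{\pi,N}+e_{\pi,N}. \tag{9}$$

The first term corresponds to the new feature being unused, and the second to all $k+1$ features being used. The remainder is nonnegative, with $\int e_{\pi,N}\le\{1-(1-\pi)^N\}e^{-cN}$.

By (4) and Lemma 2, there is a random $\xi>0$, not depending on $N$, such that

$$\frac{m_{N,k+1}}{m_{N,k}}\ge\xi\,O_N,\qquad O_N=h(N)\int_0^{1/2}\frac{q^+_{\pi,N}}{q_N}\,\nu(d\pi). \tag{10}$$

Since $|w|\le\sigma/2$, switching on the new feature changes each Gaussian component by a bounded $\chi^2$ divergence. By convexity, the divergence for one observation is at most $C\pi^2$. For $\pi\le N^{-3/4}$ it follows that

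$$\int|q_{\pi,N}-q_N|\le C\sqrt N\,\pi\le CN^{-1/4}\{1-(1-\pi)^N\}.$$

Put $\psi_N=\int_0^{N^{-3/4}}\{1-(1-\pi)^N\}\,d\nu$. By (9) and Markov's inequality, $O_N\ge h(N)\psi_N/2$ with $Q$-probability tending to one. Hence $R_N\ge c\min\{1,h(N)\psi_N\}$.

Since $\nu(\epsilon,1]\le C/\epsilon$, the increment $\Psi(N)-\Psi(N^{4/5})$ is at most $\psi_N$ plus a negligible term. Now (2) gives (5).

If $X_N\to1$ in probability for a set of $\theta$ of positive measure, choose $B$ inside that set. Then $R_N\to0$ by dominated convergence, and (5) gives $\varrho_N\to1$. This proves part 3 of Theorem 1.

Finally, let $\nu$ be infinite and $N_{j+1}=\lfloor N_j^{5/4}\rfloor$, with $N_0$ large. Since $u(N)\to0$, the series $\sum_j\{1-u(N_{j+1})/u(N_j)\}$ diverges. By (5), so does $\sum_jR_{N_j}$. As $j\asymp\log\log N_j$, the last assertion of Theorem 3 follows. ∎

## Appendix C. Upper bound and consistency

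Assume $\varrho_N\to1$, so that (3) and Lemma 3 apply.

### C.1 Proof of (6)

Let $n\le N<2n$. Let $F_N$ be the event that $G_n$ holds and some weak feature is used by time $N$. Let $S$ be the set of strong frequencies, and put $\psi=\int_{S^c}\{1-(1-\pi)^N\}\,d\nu$.

Given $\alpha$, strong and weak features are independent Poisson processes. So for any event $H$ determined by $Y_N$,

$$\mathrm P[F_N\cap H]\le\Delta_N\ \sup\int_{B_0}\mathrm P[H\mid\theta,\text{weak features}]\,\mu_k(d\theta). \tag{11}$$

The supremum is over the configurations of weak features, including their scores, allowed by $G_n$. The factor is

$$\Delta_N=\mathrm E\big[\alpha^ke^{-\alpha\nu(S)}(1-e^{-\alpha\psi})\big].$$

By (8), and by the assumption on $\nu$ near $1$ in model (C),

$$\nu(S)\ge\Psi(N)-\psi\ge\Psi(N^{\gamma/2})-N^{-c}.$$

Since $V_k$ is decreasing and Lipschitz,

$$\Delta_N\le u(N^{\gamma/2})-u(N)+CN^{-c}=o(u(N)). \tag{12}$$

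On $G_n\setminus F_N$, the event $K_N\ne k$ requires an unused strong feature, and has probability at most $e^{-cN}$. Take $n=N$. Then (7) and Lemma 3 give

$$R_N\le Q(A_N^c)+e^{-cN}+C\,\frac{\mathrm P[K_N\ne k,\ A_N]}{u(N)}\le C\,\frac{\Delta_N+N^{-c}}{u(N)}.$$

With (3) and (12), this is (6). ∎

### C.2 Proof of part 1 of Theorem 1

From now on, $n$ is the power of two with $n\le N<2n$. Apply (F1) to the event of Lemma 3 with $x=n^{-c/2}$, and sum over $n$. Together with (3) and (7), this shows that

$$\mathrm P[G_n^c\mid Y_N]\to0\qquad Q\text{-almost surely}.$$

The posterior probability of $(G_n\setminus F_N)\cap\{K_N\ne k\}$ tends to zero almost surely for the same reason. By Fubini's theorem both limits hold under $P_\theta$ for almost every $\theta\in B$. Countably many sets $B$ cover almost all parameters, so only $F_N$ remains.

Let $\nu$ be finite, so that $u$ is bounded below. For $n\ge n_0$, the event $F_N$ implies that some feature is weak at scale $n_0$. The prior probability of this fixed event tends to zero as $n_0\to\infty$. By (F1) and (7), $\mathrm P[F_N\mid Y_N]\to0$ almost surely. ∎

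### C.3 Convergence in part 2 of Theorem 1

Let $\kappa(\theta)=(\kappa_2,\kappa_4)$ be the second and fourth cumulants of $P_\theta$. Fix $\theta_0\in B$ with all $v_4(\pi_i)\ne0$ and all $\pi_i\ne1/2$. This excludes only a null set.

**The fibre of $\kappa$ at $\theta_0$ is finite, and $\kappa$ is an immersion at each of its points.** A sum of $k$ nonzero multiples of fourth powers of linearly independent vectors has a unique decomposition into $k$ such terms (Kruskal, 1977). Contracting three times with a dual basis shows that first-order variations of the terms are determined as well. Next, $\sigma^2$ is the least eigenvalue of $\kappa_2$, and $\kappa_2-\sigma^2I$ determines the terms $v(\pi_i)w_iw_i^T$. We thus recover $v_4(\pi_i)/v(\pi_i)^2$. This function is at most two-to-one and has nonzero derivative at the points concerned. The loadings follow up to sign.

**Numerator.** Let $H=\{|\hat\kappa-\kappa(\theta_0)|\le M/\sqrt N\}$, where $\hat\kappa$ denotes the sample cumulants. Its $P_{\theta_0}$-probability is close to one for large $M$.

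Fix the weak features as in (11). In model (A), express their directions in a frame of the orthogonal complement of the strong directions, chosen smoothly in $\theta$ near each point of the fibre. Subtract the common vector that they add to most observations, which leaves $\hat\kappa$ unchanged.

The observations are now independent. By the choice of $\gamma'$, their averaged moments of order $4(d+1)$ are bounded. Their averaged moments up to order four differ from those of $P_\theta$ by $o(1)$ uniformly on $B_0$, and by $o(1)$ in $C^1$ near the fibre. Let $\tilde\kappa(\theta)$ be the corresponding cumulants. Rosenthal's inequality gives

$$\mathrm P[H\mid\theta,\text{weak features}]\le C_M\big(1+\sqrt N\,|\tilde\kappa(\theta)-\kappa(\theta_0)|\big)^{-d-1}.$$

Near each point of the fibre, $\tilde\kappa$ is uniformly bi-Lipschitz. Elsewhere on $B_0$ it stays away from $\kappa(\theta_0)$. Thus (11) yields

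$$\mathrm P[F_N\cap H]\le C_M\,\Delta_N\,N^{-d/2}.$$

Let $p_0$ be the density of $Y_N$ under $\theta_0$. By Markov's inequality, the density of $Y_N$ on $F_N$ is $O_P(\Delta_NN^{-d/2})\,p_0$.

**Denominator.** For $|\theta-\theta_0|\le N^{-1/2}$, the Kullback–Leibler divergence between the two $N$-sample laws is bounded, as it already is when the indicators $z_{jn}$ are observed. Jensen's inequality on this ball gives

$$m_{N,k}\ge u(N)\,N^{-d/2}\,e^{-O_P(1)}\,p_0.$$

The restriction to allocations that use all $k$ features removes only an exponentially small mass.

Hence $\mathrm P[F_N\mid Y_N]=O_P(\Delta_N/u(N))$, which tends to zero by (12). ∎

## Appendix D. Almost sure failure for CRM priors

Define $\omega(d\pi)=h(\pi^{-4})\,\nu(d\pi)$ on $(0,1/2]$.

**The measure $\omega$ is infinite.** If $\alpha$ is bounded away from zero, so is $h$, and the claim is clear. Otherwise $\liminf\varrho_N>0$. Let $N_j=2^{2^j}$. Since $h$ decreases and $u\to0$,

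$$\sum_jh(N_j)\{\Psi(N_{j+1})-\Psi(N_j)\}\ge\sum_j\log\frac{u(N_j)}{u(N_{j+1})}=\infty.$$

In the $j$th increment of $\Psi$, frequencies below $1/N_{j+2}$ contribute at most $C\Psi(N_{j+2})/N_{j+1}$, by (8). Those above $1/N_{j-1}$ contribute at most $CN_{j-1}e^{-N_{j-1}}$. Both bounds are summable, the first by (3). For the remaining frequencies, (2) gives $h(\pi^{-4})\ge h(N_{j+4})\ge c\,h(N_j)$. Each frequency belongs to at most four of these ranges, which proves the claim.

**A martingale below the odds.** Fix $\epsilon>0$. Choose a probability measure $\omega'\le\omega$ carried by $(0,\epsilon]$, and put

$$M_N=\int\frac{q_{\pi,N}}{q_N}\,\omega'(d\pi).$$

For $\pi\le N^{-1/4}$ we have $h(\pi^{-4})\le h(N)$. So (9) gives

$$M_N\le O_N+1+\Sigma_N,\qquad\Sigma_N=\int\frac{e_{\pi,N}}{q_N}\,d\omega+\int_{\pi>N^{-1/4}}\frac{q_{\pi,N}}{q_N}\,d\omega. \tag{13}$$

Under $Q_\pi$, the population eigenvalues of ranks $k+1$ and $D$ differ by at least $c\pi$. Hence $Q_\pi(A_N)$ is negligible, uniformly over $\pi>N^{-1/4}$. It follows that $E_Q[\Sigma_N;A_N]$ is negligible, so $\Sigma_N\to0$ almost surely. It also follows that $Q'=\int Q_\pi\,d\omega'$ is singular to $Q$. Therefore $M_N\to\infty$ almost surely under $Q'$.

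**Crossing a level.** Fix $x>2$ and $n$. On $\{M_n\le x\}$, let $\tau$ be the first $N>n$ with $M_N>x$. It is finite under $Q'$, so

$$E_Q[M_\tau;\tau<\infty\mid Y_n]=M_n.$$

The ratio $M_N/M_{N-1}$ is the ratio of the predictive densities under $Q'$ and $Q$, and these satisfy the assumptions of Lemma 1. Apply that lemma with $t=x/M_{N-1}$ on $\{\tau\ge N\}$, and sum over $N$. This gives

$$Q(\tau<\infty\mid Y_n)\ge M_n/(C_*x).$$

As $\epsilon\to0$, $M_n\to1$ for each fixed $Y_n$. The right side of (13) does not depend on $\epsilon$. Thus, for all $n\ge n_0$,

$$Q\Big(\sup_{N>n_0}(O_N+\Sigma_N)>x-1\ \Big|\ Y_n\Big)\ge\frac1{C_*x}.$$

By Lévy's zero–one law this event has probability one. Since $n_0$ and $x$ are arbitrary, $\limsup O_N=\infty$ almost surely. Now (10) and Fubini's theorem prove Theorem 2, and with it the remaining assertion of Theorem 1. ∎

## Appendix E. Almost sure failure for arbitrary priors

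### E.1 Reduction to a ball

Let $\rho$ be the distance between characteristic functions in $L^2$ of the standard Gaussian measure. On the compact family of $k$-feature laws under consideration, it induces both the weak and the total variation topology. The set $\mathcal M$ is open in this family.

Let $C_*$ be the constant of Lemma 1 for observations that use at most $k+4$ features. For $\epsilon\in(0,1)$, put $x=4/\epsilon$ and $\eta=1/(20C_*x)$, and define

$$\mathcal F(\epsilon,n_0)=\big\{P\in\mathcal M:\ P(X_N\ge\epsilon\text{ for all }N\ge n_0)\ge1-\eta\big\}.$$

This set is closed, because the probability is a decreasing limit of continuous functions of $P$.

Each $X_N$ is symmetric in the observations. By the Hewitt–Savage law, $\liminf X_N$ is almost surely constant. Every $P$ for which it is positive therefore lies in one of countably many sets $\mathcal F(\epsilon,n_0)$. It suffices to show that each has empty interior.

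Suppose that $\mathcal F(\epsilon,n_0)$ contains the closed ball of radius $r_*$ around $P_*$. Shrink the ball so that the $k$th singular value of $\kappa_4$ is bounded below on it. The frequencies of its members are then bounded below too.

On $\{K_N=k\}$, let $\theta$ be the parameter of the used features and $s$ the total frequency of the others. By (a), $s>0$. Put

$$E(r,N)=\{K_N=k,\ \rho(P_\theta,P_*)\le r\},\qquad a(r,N)=\mathrm P[E(r,N)].$$

Given all parameters and the set of used features, $Y_N$ is a sample from $P_\theta$ conditioned to use all $k$ features. On $E(r_*,N)$ this conditioning multiplies probabilities by at most $2$. For any $\theta$, (F2) and Hoeffding's inequality in Hilbert space (Pinelis, 1994) show that the empirical law $\hat P_N$ satisfies, conditionally,

$$\mathrm P[\rho(\hat P_N,P_\theta)>\Delta]\le Ce^{-cN\Delta^2}. \tag{14}$$

### E.2 The prior mass of the ball decays at most polynomially

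Take a configuration with $k$ used features, and switch on an unused feature $j$ at one observation $y_i$ with $|y_i|\le R$. This multiplies the joint density by at least $c\pi_j$. Each resulting configuration arises at most $k+1$ times. Therefore

$$\frac{\mathrm P[K_n=k+1\mid Y_n]}{X_n}\ge c\,\#\{i:|y_i|\le R\}\ \mathrm E[s\mid Y_n,K_n=k].$$

Let $S$ be the set of samples for which $X_n\ge\epsilon$, at least half of the $|y_i|$ are at most $R$, and $\rho(\hat P_n,P_*)\le r+\Delta$. On $S$ the conditional mean of $s$ is at most $C/n$. By Jensen's inequality,

$$\mathrm P[K_{2n}=k\mid Y_n,K_n=k]\ge(1-C/n)^n\ge c.$$

If $r\le r_*$ and $R$, $n$ and $n\Delta^2$ are large, then $\mathrm P[Y_n\in S,\ K_n=k]\ge a(r,n)/2$. With (14), we obtain

$$a(r+2\Delta,2n)\ge c\,a(r,n)-Ce^{-cn\Delta^2}. \tag{15}$$

Fix a small $\zeta>0$. By (b), $a(r_*/4,n_1)\ge e^{-\zeta n_1}$ for all large $n_1$. Iterate (15) with $n=2^jn_1$ and $\Delta=\zeta^{1/3}2^{-j/4}$. The radii stay below $r_*/2$. For small $\zeta$ and large $n_1$, the subtracted term is at each step less than half of the first term. Hence, for large $j$,

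$$a(r_*/2,n)\ge n^{-C},\qquad n=2^jn_1.$$

Take such an $n$ and set $\Delta=n^{-1/4}$. The function $a(\cdot,n)$ can double only $O(\log n)$ times on $[r_*/2,r_*]$. So there is $r$ with $r+3\Delta\le r_*$ and

$$\bar a:=a(r,n)\ge n^{-C},\qquad a(r+3\Delta,n)\le2\bar a.$$

### E.3 A contradiction

From now on $\theta$ and $s$ refer to the features used by time $n$. For $N\ge n$, define two decreasing families of events:

$$\mathcal B_N=E(r,n)\cap\{s\le n^{-1/2}\}\cap\{\text{no observation up to }N\text{ uses more than four further features}\},$$

$$\mathcal D_N=E(r+3\Delta,n)\cap\{s\le n^{-1/2}\}\cap\{K_N=k\}.$$

Let $b_N$ and $d_N$ be the densities of $Y_N$ on these events. Then $b_n\le d_n$. Let $\tau$ be the first $N\ge n$ with $b_N>x\,d_N$.

**An exceptional event.** Let $H_N=\{\rho(\hat P_N,P_*)\le r+2\Delta\}$, and put

$$\Omega=\bigcup_{N\ge n}\big(\{K_N=k\}\cap H_N\big)\setminus\mathcal D_N.$$

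If the $k$ features used by time $N$ define a law outside the ball of radius $r+3\Delta$, apply (14) and sum over $N$. Otherwise their frequencies are bounded below. Then, except with probability $e^{-cn}$, the $k$ most frequent features are all used by time $n$. If the others have total frequency above $n^{-1/2}$, they all stay unused with probability at most $e^{-\sqrt n}$.

So $\mathrm P[\Omega]=o(\bar a)$. The same argument gives $\mathrm P[\mathcal B_n]=(1-o(1))\bar a$.

**The level is crossed.** Let $J_N$ be the event that the $(k+1)$th singular value of the sample fourth cumulant exceeds $N^{-1/3}$. Every $k$-feature law has $\mathrm{rank}\,\kappa_4\le k$, so $\int_{J_N}d_N\le\bar aN^{-2}$.

Condition on $\mathcal B_n$ and put $T=\lceil s^{-4}\rceil\ge n^2$. The event $\mathcal B_T$ fails with probability at most $Ts^5=o(1)$.

The further features add to $\kappa_4(\theta)$ a positive operator of norm $O(s)$. Let $e$ be a unit vector orthogonal to the $k$ used loadings, so that $ee^T$ is in the kernel of $\kappa_4(\theta)$. By first-order perturbation of the zero eigenvalue, the $(k+1)$th singular value of the sum is at least

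$$\tfrac12\sum_{j\text{ further}}\pi_j(e^Tw_j)^4-Cs^2.$$

These loadings are still i.i.d. with bounded density. The $\pi$-weighted proportion of them with $|e^Tw_j|<2s^{1/16}$ has mean $o(1)$. With probability $1-o(1)$, the display therefore exceeds $s^{5/4}$, which is much larger than $T^{-1/3}$. The sampling error, including the effect of the first $n$ observations, is $O_P(T^{-1/2})$. Thus $J_T$ holds with conditional probability $1-o(1)$.

On the other hand,

$$\mathrm P[\mathcal B_T\cap J_T\cap\{\tau>T\}]\le x\sum_{N\ge n}\int_{J_N}d_N=o(\bar a).$$

It follows that $\sum_N\int_{\{\tau=N\}}b_N\ge\bar a/2$.

**The level is also crossed without further features.** As functions of $y_N$, the ratios $b_N/b_{N-1}$ and $d_N/d_{N-1}$ satisfy the assumptions of Lemma 1. Apply it with $t=x\,d_{N-1}/b_{N-1}$ on $\{\tau\ge N\}$. This gives

$$\sum_N\int_{\{\tau=N\}}d_N\ge\frac{\bar a}{2C_*x}. \tag{16}$$

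Let $m_{N,k}$ be the density of $Y_N$ on $\{K_N=k\}$. Two parts of the sum in (16) are $o(\bar a)$.

- The part outside $H_N$ is at most $\sum_N\int_{H_N^c}b_N\le C\bar a\sum_{N\ge n}e^{-cN\Delta^2}$. Here we use that the further features move the law of an observation by at most $2s=o(\Delta)$.
- The part inside $H_N$ where $m_{N,k}>2d_N$ is at most $\sum_N\int_{\{\tau=N\}\cap H_N}(m_{N,k}-d_N)\le\mathrm P[\Omega]$.

On the rest, $X_\tau\le m_{\tau,k}/b_\tau\le2/x<\epsilon$. Therefore

$$\mathrm P[\tau<\infty,\ \mathcal D_\tau,\ X_\tau<\epsilon]\ge\frac{\bar a}{3C_*x}.$$

On $\mathcal D_\tau$, the data up to time $\tau$ coincide with the sequence generated by the $k$ used features and the noise alone. That sequence is i.i.d. from $P_\theta\in\mathcal F(\epsilon,n_0)$, conditioned on an event of probability at least $1/2$. So the same probability is at most

$$2\eta\,a(r+3\Delta,n)\le\frac{\bar a}{5C_*x}.$$

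This contradiction proves Theorem 4. ∎

## References

Alamichel L, Bystrova D, Arbel J, Kon Kam King G (2024) Bayesian mixture models (in)consistency for the number of clusters. *Scand J Stat* 51.

Ascolani F (2026) Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani F, Lijoi A, Rebaudo G, Zanella G (2023) Clustering consistency with Dirichlet process mixtures. *Biometrika* 110.

Broderick T, Pitman J, Jordan MI (2013) Feature allocations, probability functions, and paintboxes. *Bayesian Anal* 8.

Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math Res Lett* 8.

Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann Stat* 32.

Doob JL (1949) Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, CNRS.

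Elvira C, Chainais P, Dobigeon N (2017) Bayesian nonparametric principal component analysis. arXiv:1709.05667.

Freedman DA (1965) On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann Math Stat* 36.

Griffiths TL, Ghahramani Z (2011) The Indian buffet process: an introduction and review. *J Mach Learn Res* 12.

Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math Methods Stat* 6.

James LF (2017) Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Ann Stat* 45.

Knowles D, Ghahramani Z (2007) Infinite sparse factor analysis and infinite independent components analysis. In *Independent Component Analysis and Signal Separation*, Springer.

Kruskal JB (1977) Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl* 18.

Miller JW (2023) Consistency of mixture models with a prior on the number of components. *Depend Model* 11.

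Miller JW, Harrison MT (2013) A simple example of Dirichlet process mixture inconsistency for the number of components. *Adv Neural Inf Process Syst* 26.

Miller JW, Harrison MT (2014) Inconsistency of Pitman–Yor process mixtures for the number of components. *J Mach Learn Res* 15.

Nobile A (1994) *Bayesian analysis of finite mixture distributions*. PhD thesis, Carnegie Mellon University.

Ohn I, Kim Y (2022) Posterior consistency of factor dimensionality in high-dimensional sparse factor models. *Bayesian Anal* 17.

Ohn I, Lin L (2023) Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* 29.

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann Probab* 22.

Robbins H (1970) Statistical methods related to the law of the iterated logarithm. *Ann Math Stat* 41.

Schwartz L (1965) On B ayes procedures. *Z Wahrsch Verw Gebiete* 4.

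Zeng C, Miller JW, Duan LL (2023) Consistent model-based clustering using the quasi-Bernoulli stick-breaking process. *J Mach Learn Res* 24.
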